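\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Fc}{\mathcal F_{a,b,k,n}}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Nc}{\mathcal N}
\newcommand{\xv}{\boldsymbol x}
\newcommand{\yv}{\boldsymbol y}
\newcommand{\wv}{\boldsymbol w}
\newcommand{\zv}{\boldsymbol z}
\newcommand{\uv}{\boldsymbol u}
\newcommand{\vv}{\boldsymbol v}
\newcommand{\dv}{\boldsymbol d}
\newcommand{\gv}{\boldsymbol g}
\newcommand{\tv}{{\boldsymbol\theta}}
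\newcommand{\ov}{\boldsymbol\omega}
\newcommand{\tvh}{\widehat{\boldsymbol\theta}}
\newcommand{\xvh}{\widehat{\boldsymbol x}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\xmin}{x_{\min}}
\newcommand{\xmax}{x_{\max}}
\newcommand{\e}{\varepsilon}
\newcommand{\nm}[1]{\|#1\|_2}
\newcommand{\hs}[1]{\|#1\|_{\rm HS}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Minimax Rate in Coherent Imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multilook coherent imaging system records $\yv_l=A_l\diag(\xv_o)\wv_l+\zv_l$, $l=1,\dots,L$, where the $A_l$ are known $m\times n$ Gaussian matrices, $\wv_l$ is speckle, and $\zv_l$ is additive noise of variance $\sigma_z^2$. Xing, Jana and Maleki showed that the minimax risk of recovering $\xv_o$ from an image class of complexity $k$ has order $\max(\sigma_z^4,m^2,n^2)\,k\log n/(m^2nL)$. We give a short, self-contained proof of both their upper and their lower bound, under weaker assumptions. The proof averages information measures over the forward operators instead of controlling them uniformly with high probability. The lower bound then reduces to the second moment of one matrix entry, and the upper bound to one Gaussian integral used twice. The only random matrix estimate we quote is the tail bound for the spectral norm.
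\end{abstract}

\section{Introduction}

\subsection{Motivation and main objective}

Images formed with coherent illumination, as in synthetic aperture radar and digital holography, are corrupted by a multiplicative noise called speckle. A standard model for $L$ looks at an image $\xv_o\in\R^n$ is
\begin{equation}\label{eq:model}
\yv_l=A_lX_o\wv_l+\zv_l,\qquad X_o=\diag(\xv_o),\qquad l=1,\dots,L.
\end{equation}
Here $\wv_l\sim N(0,I_n)$, $\zv_l\sim N(0,\sigma_z^2I_m)$ with $\sigma_z\ge0$ known, and $A_l\in\R^{m\times n}$ has i.i.d.\ $N(0,1)$ entries. Unless stated otherwise, all these vectors and matrices are independent. The minimax risk over a class $\Cc$ of images is
\[
R_2(\Cc,m,n,\sigma_z):=\inf_{\xvh}\sup_{\xv_o\in\Cc}\E\left[\frac{\nm{\xvh-\xv_o}^2}{n}\right],
\]
where $\xvh$ ranges over measurable functions of $(A_l,\yv_l)_{l=1}^L$.

\citet{XJM} found the order of this risk. Their proof rests on a concentration inequality for a quartic polynomial in the entries of the $A_l$, and it treats several ranges of $(m,n,\sigma_z)$ by different arguments. Our objective is to prove their result without that inequality and with one argument for all ranges.

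The starting point is that the matrices are part of the data. The risk is therefore governed by divergences between \emph{joint} laws of $(A_l,\yv_l)$. These divergences are expectations over a single Gaussian matrix, and they can be bounded using its symmetries.

\subsection{Notations}

We write $\nm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\hs{\cdot}$ for the Hilbert--Schmidt norm, and $\preceq$ for the positive semidefinite order. The all-ones vector is $\one$, and $\ind_{\Gc}$ is the indicator of an event $\Gc$. Squares and square roots of vectors are entrywise. For laws $P,Q$ with densities $p,q$, the Kullback--Leibler divergence is $\KL(P\,\|\,Q)=\int p\log(p/q)$ and the Hellinger affinity is $\aff(P,Q)=\int\sqrt{pq}\le1$. Throughout,
\[
M:=\max(\sigma_z^2,m,n),\qquad\text{so that}\qquad M^2=\max(\sigma_z^4,m^2,n^2).
\]

\subsection{Organization of the paper}

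Section~\ref{sec:main} states the theorems, and Section~\ref{sec:related} compares the proof with earlier ones and credits the ideas we borrow. Section~\ref{sec:prelim} collects elementary facts. The lower bound is proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. Appendix~\ref{app:fixed} treats a forward operator shared by all looks.

\section{Our main contributions}\label{sec:main}

\subsection{The choice of $\Cc$}

We use the image classes of \citet{XJM}. Fix $0<\xmin<\xmax$, $a>0$ and $b\ge0$, and let $k\ge1$ and $n\ge2$. Let $N_\delta(\Cc)$ be the smallest number of Euclidean balls of radius $\delta$ that cover $\Cc$.

\begin{definition}
$\Fc$ is the family of nonempty sets $\Cc\subset[\xmin,\xmax]^n$ with $N_\delta(\Cc)\le(an^b/\delta)^k$ for all $0<\delta\le an^b$.
\end{definition}

This range of $\delta$ is the largest possible, since the bound is less than one beyond it.

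\subsection{Main theoretical result for independent $A_l$'s}

\begin{theorem}\label{thm:upper}
There is $C=C(\xmin,\xmax,a,b)$ such that, if $\Cc\in\Fc$ and $L\le n^4k\log n$, then
\[
R_2(\Cc,m,n,\sigma_z)\le C\min\left(\frac{M^2k\log n}{m^2nL},\,1\right).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There is $c=c(\xmin,\xmax)>0$ such that, if $a\ge\xmax-\xmin$, $b\ge1$ and $n\ge256$, then
\[
\sup_{\Cc\in\Fc}R_2(\Cc,m,n,\sigma_z)\ge c\min\left(\frac{M^2\min(k\log n,\,n)}{m^2nL},\,1\right).
\]
\end{theorem}

\subsection{Interpretation of results}

These statements contain the main result of \citet[Theorems 2.9 and 2.10]{XJM}. Their upper bound is Theorem~\ref{thm:upper} under the stronger hypothesis $mL\le n^4k\log n$. Their lower bound is asymptotic in $n$, has the same conditions on $a$ and $b$, and assumes that for some $\e\in(0,1/2)$
\begin{equation}\label{eq:old}
k\le n^{1-2\e},\qquad M^2k\log n\le m^2n^{1-\e}L.
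\end{equation}
Since $2\e\log n\le n^{2\e}$, the first condition gives $\min(k\log n,n)\ge2\e k\log n$. The second gives $M^2k\log n/(m^2nL)\le1$. So under \eqref{eq:old}, Theorem~\ref{thm:lower} yields their conclusion:
\[
\sup_{\Cc\in\Fc}R_2(\Cc,m,n,\sigma_z)\ge2\e c\,\frac{\max(\sigma_z^4,m^2,n^2)\,k\log n}{m^2nL}.
\]
Their further hypotheses $\log m=\Theta(\log n)$ and $\log L=O(\log n)$ are not needed.

\subsection{Fixed $A$ model}

Let $R_2^\dagger$ be the minimax risk when $A_1=\dots=A_L$ is a single Gaussian matrix. The same lemmas recover the companion results \cite[Theorems 2.16 and 2.17]{XJM}.

\begin{theorem}\label{thm:fixed}
Theorem~\ref{thm:lower} holds for $R_2^\dagger$. So does Theorem~\ref{thm:upper}, with $\min(L,m)$ in place of $L$ in its conclusion.
\end{theorem}

\section{Related works}\label{sec:related}

Recovery guarantees for the single-look model go back to \citet{ZJM}, and the minimax rate is due to \citet{XJM}. What this paper adds is a simpler proof. We compare it with the existing arguments and then list the ideas it takes from other problems.

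\begin{enumerate}
\item \emph{The original proof.} \citet{XJM} derive two-sided tail bounds for $\sum_l\hs{A_lDA_l^\top}^2$, with $D$ diagonal, from a decoupling theorem for $U$-statistics and repeated use of the Hanson--Wright inequality.
\begin{enumerate}
\item For $m<n/4$, their lower bound combines the upper tail with estimates of the extreme singular values and a union bound over pairs of hypotheses. For larger $m$ it adds a Rao--Blackwell reduction and monotonicity of the risk in $m$ and $\sigma_z$. Lemma~\ref{lem:avgKL} replaces all these steps. We keep their use of Fano's method and their idea of giving all hypotheses the same value of $\Tr X^2$.
\item Their upper bound combines the lower tail with uniform control of the log-likelihood, several discretization estimates, and a comparison of noise levels when $n<4m$. We also maximize the likelihood, but over a net, and we need only an affinity bound for one pair of images (Lemma~\ref{lem:aff}).
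\end{enumerate}

\item \emph{Later work.} \citet{CYLJM} obtain the upper rate, with high probability, by a convergence analysis of preconditioned projected gradient descent. They require $m\ge Cn$ or $Ck\log(en)\le m\le cn$, and they rely on \citet{XJM} for the lower bound. In those ranges they prove things that we do not: they give a practical algorithm, and their fixed-$A$ bound has $L$ in place of $\min(L,m)$. \citet{LYCM} extend the likelihood analysis to complex measurements with phase distortion, again invoking \citet{XJM} for the signal lower bound.

\item \emph{Borrowed ideas.} The risk bound for maximum likelihood over a finite set in Section~\ref{sec:mle} is the argument of \citet{BC}, in the change-of-measure form of \citet{Zhang}. For support recovery under the same covariance model, \citet{KM} use a net and a lower bound on the R\'enyi divergence of the same kind as Lemma~\ref{lem:gauss}(b). Divergences averaged over random measurement matrices appear in the lower bounds of \citet{AKS} and \citet{RMT}. The rotation in Lemma~\ref{lem:laplace} is the classical way to decouple a Gaussian chaos; see \citet{AG}.
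\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

Dividing the $\yv_l$ by $\xmax$ divides $\xv_o$, $\xmin$, $\xmax$, $a$ and $\sigma_z$ by that number. This changes the risk and $M$ by factors bounded in terms of $\xmax$. We therefore assume $\xmax=1$ and set $\alpha:=\xmin^2\in(0,1)$. We parametrize images by $\tv=\xv^2\in[\alpha,1]^n$, and note that
\begin{equation}\label{eq:bilip}
2\sqrt\alpha\,\nm{\xv-\xv'}\le\nm{\tv-\tv'}\le2\nm{\xv-\xv'}.
\end{equation}
Given its forward operator $A$, one look has the law
\[
Q_\tv:=N(0,S_\tv),\qquad S_\tv:=\sigma_z^2I_m+A\diag(\tv)A^\top.
\]
If $\sigma_z=0$, every $S_\tv$ is positive definite on the range of $A$ and vanishes on its orthogonal complement. Densities, inverses and determinants are then taken on that range.

Let $\P_\tv$ be the joint law of $(A_l,\yv_l)_{l=1}^L$, with expectation $\E_\tv$. The looks are independent and the law of $A$ does not depend on $\tv$, so
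\begin{equation}\label{eq:tensor}
\KL(\P_\tv\,\|\,\P_{\tv'})=L\,\E_A\KL(Q_\tv\,\|\,Q_{\tv'}),\qquad
\aff(\P_\tv,\P_{\tv'})=\big(\E_A\aff(Q_\tv,Q_{\tv'})\big)^L.
\end{equation}

\subsection{Results regarding the minimax risk}

Jensen's inequality, applied to $f-\log(dP/dQ)$ under $P$, gives the Donsker--Varadhan inequality
\begin{equation}\label{eq:DV}
\E_Pf\le\KL(P\,\|\,Q)+\log\E_Qe^f\qquad\text{for bounded }f.
\end{equation}
It implies Fano's inequality: for laws $P_1,\dots,P_r,Q$ and a test $\psi$ with values in $\{1,\dots,r\}$,
\begin{equation}\label{eq:fano}
\frac1r\sum_{i=1}^rP_i(\psi=i)\le\frac{\max_i\KL(P_i\,\|\,Q)+\log2}{\log r}.
\end{equation}
Indeed, take $P=P_i$ and $f=\ind_{\{\psi=i\}}\log r$. The last term of \eqref{eq:DV} is at most $\log(1+rQ(\psi=i))$, whose average over $i$ is at most $\log2$ by concavity.

\subsection{Matrix concentration}

An $m\times n$ standard Gaussian matrix satisfies $\P(\nm A>\sqrt m+\sqrt n+s)\le e^{-s^2/2}$ for $s>0$ \cite[Theorem II.13]{DS}. Taking $s=4\sqrt M$, we get
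\begin{equation}\label{eq:good}
\P(\Gc^c)\le e^{-8M},\qquad\text{where }\Gc:=\{\nm A\le6\sqrt M\}.
\end{equation}

\subsection{Linear algebraic results}

\begin{lemma}\label{lem:gauss}
Fix $A$ and $\tv,\tv'\in[\alpha,1]^n$. Put $\dv=\tv-\tv'$, $D=\diag(\dv)$ and $H=A^\top S_{\tv'}^{-1}A$, and let $\Pi$ be the orthogonal projection onto the row space of $A$. Then $0\preceq H\preceq\Pi/\alpha$, and
\begin{enumerate}[label=(\alph*)]
\item $\displaystyle\KL(Q_\tv\,\|\,Q_{\tv'})\le\frac{\Tr(DHDH)}{2\alpha}\le\frac{\nm\dv^2}{2\alpha^3}$;
\item $\displaystyle\aff(Q_\tv,Q_{\tv'})\le\exp\left(-\frac{\hs{ADA^\top}^2}{16(\sigma_z^2+\nm A^2)^2}\right)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $S=S_\tv$ and $T=S_{\tv'}$, so that $S-T=ADA^\top$. From $T\succeq\alpha AA^\top$ we get $\nm H=\nm{T^{-1/2}A}^2\le1/\alpha$. As $H$ vanishes on the kernel of $A$, it follows that $0\preceq H\preceq\Pi/\alpha$.

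(a) The eigenvalues $\lambda_i$ of $T^{-1/2}ST^{-1/2}$ are at least $\alpha$, because $S\succeq\alpha T$. Using $-\log\lambda\le1/\lambda-1$,
\[
2\KL(Q_\tv\,\|\,Q_{\tv'})=\sum_i(\lambda_i-1-\log\lambda_i)\le\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}\le\frac1\alpha\hs{T^{-1/2}ADA^\top T^{-1/2}}^2.
\]
The last squared norm equals $\Tr(DHDH)$, which is at most $\nm H^2\nm\dv^2$.

(b) Let $K=(S+T)^{-1/2}(S-T)(S+T)^{-1/2}$. Multiplying on both sides by $(S+T)^{-1/2}$ turns $2S$ into $I+K$ and $2T$ into $I-K$. Hence
\[
\aff(Q_\tv,Q_{\tv'})=\frac{\det(2S)^{1/4}\det(2T)^{1/4}}{\det(S+T)^{1/2}}=\det(I-K^2)^{1/4}\le e^{-\hs K^2/4}.
\]
Finally, $\hs{S-T}\le\nm{S+T}\hs K$ and $\nm{S+T}\le2(\sigma_z^2+\nm A^2)$.
\end{proof}

\section{Proof of the lower bound in Theorem~\ref{thm:lower}}\label{sec:lower}

\subsection{The bound for Kullback--Leibler divergence}

We compare each hypothesis with a constant image, at which the model is symmetric in the pixels.

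\begin{lemma}\label{lem:avgKL}
If the coordinates of $\tv\in[\alpha,1]^n$ have average $\tau$, then
\[
\KL(\P_\tv\,\|\,\P_{\tau\one})\le\frac{3m^2L}{2\alpha^3M^2}\nm{\tv-\tau\one}^2.
\]
\end{lemma}

\begin{proof}
Use the notation of Lemma~\ref{lem:gauss} with $\tv'=\tau\one$. Permuting the columns of $A$ preserves its law and leaves $S_{\tau\one}=\sigma_z^2I_m+\tau AA^\top$ unchanged. So $\E H_{ii}^2=\E H_{11}^2$, and $\E H_{ij}^2=\E H_{12}^2$ for $i\ne j$. Since $\sum_id_i=0$,
\[
\E\Tr(DHDH)=\sum_{i,j}d_id_j\,\E H_{ij}^2=(\E H_{11}^2-\E H_{12}^2)\nm\dv^2\le\E H_{11}^2\,\nm\dv^2.
\]
By \eqref{eq:tensor} and Lemma~\ref{lem:gauss}(a), it remains to see that $\E H_{11}^2\le3m^2/(\alpha M)^2$. Each term of the maximum $M$ comes from one bound on $H_{11}$.
\begin{itemize}
\item If $M=\sigma_z^2$, use $H_{11}\le\nm{A\boldsymbol e_1}^2/\sigma_z^2$ and $\E\nm{A\boldsymbol e_1}^4=m(m+2)\le3m^2$, where $A\boldsymbol e_1$ is the first column of $A$.
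\item If $M=m$, use $H_{11}\le1/\alpha$.
\item If $M=n>m$, use $H_{11}\le\Pi_{11}/\alpha$. The row space of $A$ is a uniformly random $m$-dimensional subspace, so $\Pi_{11}\sim\mathrm{Beta}(\frac m2,\frac{n-m}2)$ and $\E\Pi_{11}^2=\frac{m(m+2)}{n(n+2)}\le3m^2/n^2$.\qedhere
\end{itemize}
\end{proof}

\subsection{Construction of the signal class}

Set $\tau=(1+\alpha)/2$ and
\[
h=\lfloor n/2\rfloor,\qquad r=\big\lfloor\min(e^{h/8},n^{k/2})\big\rfloor,\qquad
\rho^2=\min\left(\frac{\alpha^3M^2\log r}{6m^2L},\ \frac{(1-\alpha)^2h}{2}\right).
\]
Because $n\ge256$, we have $h\ge n/3$, $r\ge16$ and $\log r\ge\min(k\log n,n)/48$.

By Hoeffding's inequality, a Hamming ball of radius $h/4$ contains at most a fraction $e^{-h/8}$ of $\{-1,1\}^h$. A greedy choice therefore gives $\ov_1,\dots,\ov_r\in\{-1,1\}^h$ at pairwise Hamming distance at least $h/4$ (the Varshamov--Gilbert bound). Define
\[
\tv_i=\tau\one+\frac{\rho}{\sqrt{2h}}(\ov_i,-\ov_i,0),\qquad\xv_i=\sqrt{\tv_i},\qquad\Cc=\{\xv_1,\dots,\xv_r\},
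\]
where the final zero is present only for odd $n$. Since $\rho/\sqrt{2h}\le(1-\alpha)/2$, each $\tv_i$ lies in $[\alpha,1]^n$. By construction:
\begin{enumerate}[label=(P\arabic*)]
\item the coordinates of $\tv_i$ have average $\tau$, and $\nm{\tv_i-\tau\one}\le\rho$;
\item $\nm{\tv_i-\tv_j}\ge\rho$ for $i\ne j$.
\end{enumerate}
The class $\Cc$ belongs to $\Fc$. Indeed, for $\delta\le an^{b-1/2}$ we have $N_\delta(\Cc)\le n^{k/2}\le(an^b/\delta)^k$. For larger $\delta$ one ball suffices, as $\Cc$ has diameter at most $(1-\xmin)\sqrt n\le an^{b-1/2}$.

\subsection{Concluding the proof}

By (P1) and Lemma~\ref{lem:avgKL}, $\KL(\P_{\tv_i}\,\|\,\P_{\tau\one})\le\frac14\log r$ for every $i$. Given an estimator $\xvh$, let $\psi$ be the index of a point of $\Cc$ nearest to it. Since $\log2\le\frac14\log r$, inequality \eqref{eq:fano} gives an $i$ with $\P_{\tv_i}(\psi\ne i)\ge1/2$. By (P2) and \eqref{eq:bilip}, the points of $\Cc$ are at least $\rho/2$ apart, so $\psi\ne i$ forces $\nm{\xvh-\xv_i}\ge\rho/4$. Therefore
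\[
R_2(\Cc,m,n,\sigma_z)\ge\frac{\rho^2}{32n}\ge c\min\left(\frac{M^2\min(k\log n,n)}{m^2nL},\,1\right),
\]
with $c>0$ depending only on $\alpha$.\qed

\begin{remark}
The argument also applies to piecewise constant images like those of \citet{XJM}, although the theorem does not require this. Assume \eqref{eq:old}, let $n$ be large, and take $p=k\lfloor n^\e\rfloor$ disjoint intervals of $w=\lfloor n/p\rfloor$ pixels. For an absolute $c_0>0$, there are at least $(p/k)^{c_0k}$ sets of $k$ intervals whose pairwise symmetric differences contain at least $k$ intervals \cite[Lemma 4.10]{Massart}. Keep $r\le n^{k/2}$ of them, with $\log r$ of order $k\log n$. For each set, raise $\alpha\one$ by $\rho/\sqrt{kw}$ on its intervals. Then (P1) and (P2) hold, with $\tau$ the common average. Take $\rho^2=c_1M^2k\log n/(m^2L)$, which is at most $2c_1kw$ by \eqref{eq:old}. For small $c_1=c_1(\alpha,\e)$ the vectors stay in $[\alpha,1]^n$ and the divergences are at most $\frac14\log r$, so the risk is again at least $\rho^2/(32n)$.
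\end{remark}

\section{Proof of the upper bound in Theorem~\ref{thm:upper}}\label{sec:upper}

\subsection{The bound for the Hellinger affinity}

Let $\gv$ be a standard Gaussian vector, and let $q$ be a quadratic form with $0\le q(\cdot)\le\nm\cdot^2$. Its eigenvalues $\lambda_i$ lie in $[0,1]$, where $1+2\lambda\ge e^\lambda$. Hence
\begin{equation}\label{eq:quad}
\E e^{-q(\gv)}=\prod_i(1+2\lambda_i)^{-1/2}\le e^{-\E q(\gv)/2}.
\end{equation}
The exponent in Lemma~\ref{lem:gauss}(b) involves a quartic in $A$. A rotation replaces it by a function that is quadratic in each of two independent matrices, and \eqref{eq:quad} then applies to each in turn.

\begin{lemma}\label{lem:laplace}
Let $D=\diag(\dv)$ with $\dv\in[-1,1]^n$, and let $0\le t\le1/(144M)$. Then
\[
J:=\E\left[\ind_{\Gc}\,e^{-t\hs{ADA^\top}^2}\right]\le e^{-tm^2\nm\dv^2/8}.
\]
\end{lemma}

\begin{proof}
Let $B$ be an independent copy of $A$. Then $U=(A+B)/\sqrt2$ and $V=(A-B)/\sqrt2$ are independent standard Gaussian matrices, and $ADA^\top-BDB^\top=UDV^\top+VDU^\top$. Thus
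\[
t\hs{ADA^\top}^2+t\hs{BDB^\top}^2\ge\frac t2\hs{UDV^\top+VDU^\top}^2=:q_V(U).
\]
If $A$ and $B$ both have norm at most $6\sqrt M$, then $\nm V^2\le72M$. So
\[
J^2\le\E\left[\ind_{\{\nm V^2\le72M\}}\,e^{-q_V(U)}\right].
\]
Fix such a $V$. Then $q_V$ is a quadratic form with $0\le q_V(U)\le2t\nm V^2\hs U^2\le\hs U^2$. Let $\vv_i$ be the rows of $V$. The $(i,j)$ entry of $UDV^\top+VDU^\top$ is centered, with variance $\nm{D\vv_i}^2+\nm{D\vv_j}^2$ if $i\ne j$ and $4\nm{D\vv_i}^2$ if $i=j$. Summing gives $\E_Uq_V(U)=t(m+1)\hs{VD}^2$. Now apply \eqref{eq:quad} to $U$, and then to $V$, which is allowed because $t(m+1)/2\le1$:
\[
J^2\le\E\,e^{-t(m+1)\hs{VD}^2/2}\le e^{-tm(m+1)\nm\dv^2/4}.\qedhere
\]
\end{proof}

From now on, $t_0:=(148M)^{-2}$ and $\gamma:=t_0m^2/8$. Thus $\gamma\le1$ is an absolute constant times $m^2/M^2$.

\begin{lemma}\label{lem:aff}
For all $\tv,\tv'\in[\alpha,1]^n$, we have $\aff(\P_\tv,\P_{\tv'})\le\exp\big(-L\gamma\nm{\tv-\tv'}^2+L/n^4\big)$.
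\end{lemma}

\begin{proof}
Let $\dv=\tv-\tv'$ and $D=\diag(\dv)$. On $\Gc$ we have $\sigma_z^2+\nm A^2\le37M$, so Lemma~\ref{lem:gauss}(b) gives
\begin{equation}\label{eq:condaff}
\aff(Q_\tv,Q_{\tv'})\le e^{-t_0\hs{ADA^\top}^2}\qquad\text{on }\Gc.
\end{equation}
By Lemma~\ref{lem:laplace}, \eqref{eq:good} and $\gamma\nm\dv^2\le n\le M$,
\[
\E_A\aff(Q_\tv,Q_{\tv'})\le e^{-\gamma\nm\dv^2}+e^{-8M}\le e^{-\gamma\nm\dv^2}(1+e^{-7n})\le e^{-\gamma\nm\dv^2+1/n^4}.
\]
The claim follows from \eqref{eq:tensor}.
\end{proof}

\subsection{Concluding the proof}\label{sec:mle}

Cover $\Cc$ by at most $n^{(b+2)k}$ balls of radius $a/n^2$. Project the centers onto $[\xmin,1]^n$, which does not increase their distance to any point of $\Cc$. Let $\Nc\subset[\alpha,1]^n$ consist of the squares of the projected centers. Let $\tvh$ maximize the likelihood $p_{\vv}$ of the data over $\vv\in\Nc$, with ties broken in a fixed order, and put $\xvh=\sqrt{\tvh}$.

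Fix $\xv_o\in\Cc$ and $\tv_o=\xv_o^2$. By \eqref{eq:bilip}, some $\uv\in\Nc$ has $\nm{\uv-\tv_o}\le2a/n^2$. We first study $\tvh$ as if $\uv$ were the true parameter. The event $\tvh=\vv$ implies $p_{\vv}\ge p_{\uv}$, so by Markov's inequality
\begin{equation}\label{eq:markov}
\P_{\uv}(\tvh=\vv)\le\E_{\uv}\sqrt{p_{\vv}/p_{\uv}}=\aff(\P_{\uv},\P_{\vv}).
\end{equation}
With $f:=L\gamma\nm{\tvh-\uv}^2$, Lemma~\ref{lem:aff} then gives
\[
\E_{\uv}e^f=\sum_{\vv\in\Nc}e^{L\gamma\nm{\vv-\uv}^2}\,\P_{\uv}(\tvh=\vv)\le|\Nc|\,e^{L/n^4}.
\]
We pass to the true parameter by \eqref{eq:DV}, and bound the divergence by \eqref{eq:tensor} and Lemma~\ref{lem:gauss}(a):
\begin{equation}\label{eq:oracle}
\E_{\tv_o}f\le\KL(\P_{\tv_o}\,\|\,\P_{\uv})+\log\E_{\uv}e^f\le\frac{2a^2L}{\alpha^3n^4}+(b+2)k\log n+\frac L{n^4}\le C_1k\log n.
\end{equation}
The last step uses $L\le n^4k\log n$. Here and below, the $C_i$ depend only on $\alpha,a,b$. The same hypothesis gives $1/n^4\le k\log n/(L\gamma)$. By \eqref{eq:bilip} and the triangle inequality,
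\[
4\alpha\,\E_{\tv_o}\nm{\xvh-\xv_o}^2\le\frac{2\,\E_{\tv_o}f}{L\gamma}+\frac{8a^2}{n^4}\le C_2\frac{k\log n}{L\gamma}=C_3\frac{M^2k\log n}{m^2L}.
\]
Divide by $4\alpha n$. Since also $\nm{\xvh-\xv_o}^2/n\le1$, Theorem~\ref{thm:upper} follows.\qed

\appendix

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

Let $A_1=\dots=A_L=A$. The looks are independent given $A$, so the Kullback--Leibler identity in \eqref{eq:tensor} still holds. Section~\ref{sec:lower} uses nothing else about the joint law of the looks, and this proves the lower bound.

For the upper bound, discard looks so that $L\le m$, and use the estimator and notation of Section~\ref{sec:mle}. Apply \eqref{eq:markov} conditionally on $A$, then \eqref{eq:condaff}, and then Lemma~\ref{lem:laplace} with $t=Lt_0\le1/(144M)$:
\[
\P_{\uv}\big(\{\tvh=\vv\}\cap\Gc\big)\le\E_A\big[\ind_{\Gc}\aff(Q_{\uv},Q_{\vv})^L\big]\le e^{-L\gamma\nm{\vv-\uv}^2}.
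\]
Hence $\E_{\uv}\exp(f\ind_{\Gc})\le|\Nc|+1$. As in \eqref{eq:oracle}, it follows that $\E_{\tv_o}[f\ind_{\Gc}]\le C_4k\log n$. By the last display of Section~\ref{sec:mle}, the event $\Gc$ contributes at most $C_5M^2k\log n/(m^2nL)$ to the risk. The loss is at most one, so $\Gc^c$ contributes at most $e^{-8M}\le M^{-2}\le1/(nL)$, which is at most $2M^2k\log n/(m^2nL)$.\qed

\end{document}
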